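# The zero entropy criterion for an arbitrary configuration space: caps are asymptotically the hardest sets to hit by a random rotation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The zero entropy approximation for the multi-constraint knapsack problem infers the existence of an integer solution from the volume of the spherical relaxation. We determine what this volume guarantees, at exponential order, for an arbitrary set of configurations and an arbitrary solution space in uniformly random orientation. Let $T$ be a compact subset of the unit sphere of $\mathbb R^n$ with mean half-width $w$, and let $A$ be a Borel subset of fractional volume $V$. If $V^{2/n}+w^2\ge1+\varepsilon$, with $\varepsilon>0$ fixed and $n$ large, then a Haar rotation of $T$ meets $A$ with probability at least $1-e^{-cn}$. Caps show that this threshold is sharp for each $T$. No convexity, regularity or product structure is assumed. Up to an $\varepsilon$ change of height, caps also minimize the hitting probability below the threshold and the typical number of solutions. We deduce that $1-V^{2/n}$ is asymptotically subadditive when a fixed number of arbitrary Borel sets are intersected in independent random positions. For the knapsack problem with Gaussian loads and arbitrary fixed side constraints, we obtain two rigorous lines between which integer solutions disappear.

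## 1. Introduction

Inoue [1] used Gardner's method [2] to study a continuous version of the random knapsack problem of Korutcheva, Opper and López [3]. In this problem $N$ items of equal value compete for $K$ resources. A packing is a vector $s\in\{\pm1\}^N$, where $s_j=1$ means that item $j$ is taken. Item $j$ uses an amount $1/2+\xi_{kj}$ of resource $k$, with i.i.d. centred Gaussian $\xi_{kj}$, and $N/4$ units of each resource are available. One maximizes the profit $M=N^{-1/2}\sum_js_j$ subject to

$$\frac1{\sqrt N}\sum_{j=1}^N(1+s_j)\xi_{kj}+\frac M2\le0,\qquad k=1,\dots,K.\tag{1}$$

The continuous version replaces the cube by the sphere $|s|^2=N$ and considers the fractional volume $V$ of solutions at given $M$. Following Krauth and Mézard [4], Inoue estimated the integer optimum from the zero entropy condition $V\sim2^{-N}$.

Half of this criterion can be justified: a much smaller volume excludes integer solutions [4, 5]. We ask for the other half. How large a volume *guarantees* a solution? The spherical solution space need not be convex or connected. In practice the packings are also restricted by conflicts, precedence rules and other side constraints, so the configuration space need not be a cube. We therefore allow both sets to be arbitrary and keep only the rotation invariance of the disorder.

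Let $\sigma$ be the uniform probability measure on the unit sphere $\mathbb S\subset\mathbb R^n$, and let $U$ be Haar distributed in $SO(n)$. For Borel $A\subset\mathbb S$ and nonempty compact $T\subset\mathbb S$, put

$$v(A)=\sigma(A)^{2/n},\qquad w(T)=\int\max_{t\in T}\,t\cdot\theta\;d\sigma(\theta).$$

A cap of height $h$ is a set $C_h=\{x\in\mathbb S:x\cdot e\ge h\}$ with $|e|=1$. It has $v(C_h)=1-h^2+o(1)$ for $0\le h\le1$. By concentration of measure, $UT$ typically meets $C_h$ if $h\le w(T)-\varepsilon$ and misses it if $h\ge w(T)+\varepsilon$. The best possible general criterion is therefore $v(A)>1-w(T)^2$.

Several special cases are known. When $T$ is a cap, this criterion follows from Lévy's isoperimetric inequality, and Barnes, Özgür and Wu [6] proved the corresponding bound on the volume of the intersection. When both sets are convex, it follows from the approximate kinematic formula [7]. When $T$ is a great hypersphere, Ibiapina *et al* [8] recently proved an exact extremal inequality. For Gaussian matrices in place of rotations, Neeman's extension [9] of Borell's theorem [10] shows that half-spaces are hardest to hit, provided that all inner products within $T$ are nonnegative.

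In this paper we prove the criterion with no assumption on either set. Below, *w.h.p.* means with probability at least $1-e^{-cn}$ for $n\ge n_0$. The constants $c>0$ and $n_0$ depend only on fixed parameters such as $\varepsilon\in(0,1)$, and never on the sets or measures.

**Theorem 1.** *If $v(A)+w(T)^2\ge1+\varepsilon$, then $UT\cap A\neq\emptyset$ w.h.p.*

Because $T$ is arbitrary, Theorem 1 can be applied to random unions and random samples of configurations. This gives three further results.

**Theorem 2.** *If $m\ge0$ and $v(A)\ge1-m^2$, then for $n\ge n_0$ and every compact $T$,*
$$\mathbb P(UT\cap A\ne\emptyset)\ge\min\{\mathbb P(UT\cap C_{m+\varepsilon}\ne\emptyset),\;1-e^{-cn}\}.$$

**Theorem 3.** *Let $m\ge0$ and $v(A)\ge1-m^2$, and let $\nu$ be a finite Borel measure on $\mathbb S$. If $\nu(U^{-1}C_{m+\varepsilon})\ge y>0$ with probability at least $1/2$, then $\nu(U^{-1}A)\ge y/4$ w.h.p.*

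**Theorem 4.** *Fix $k$. For any Borel sets $A_1,\dots,A_k\subset\mathbb S$ and independent Haar rotations $U_i$, w.h.p.*
$$1-v(U_1A_1\cap\dots\cap U_kA_k)\le\sum_{i=1}^k\bigl(1-v(A_i)\bigr)+\varepsilon .$$

Caps give asymptotic equality in Theorem 4 whenever the sum is less than one.

Section 2 proves a hitting estimate for Brownian motion on $SO(n)$. It is sharp only for small widths. Section 3 applies it in many small steps to prove Theorem 1. Section 4 derives the other theorems and returns to the knapsack problem.

## 2. Brownian motion on the rotation group

Write $A^r$ for the open Euclidean $r$-neighbourhood of $A$ in $\mathbb S$, and $P_s=e^{s\Delta/2}$ for the heat semigroup. We use the following standard facts for large $n$ [11, 12].

**(F1)** For $0\le h<1$,
$$(2\pi n)^{-1/2}(1-h^2)^{(n-1)/2}\le\sigma(C_h)\le(1-h^2)^{(n-1)/2}.$$

**(F2)** A 1-Lipschitz function on $S^{n-1}$ or $S^{n-2}$ differs from its mean by $r$ or more on a set of measure at most $2e^{-nr^2/3}$. If $\sigma(E^r)\le1/2$, then $\sigma(E)\le e^{-nr^2/3}\sigma(E^r)$.

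**(F3)** For $0\le f\le1$,
$$|\nabla P_sf|^2\le\frac2s(P_sf)^2\log\frac1{P_sf}.$$
In particular $P_sf$ is $s^{-1/2}$-Lipschitz. Also $\frac12\int f\,d\sigma\le P_1f\le2\int f\,d\sigma$, by the spherical harmonic expansion of the heat kernel.

Let $W_s$ be an antisymmetric matrix whose entries above the diagonal are independent standard Brownian motions. Define $R_s\in SO(n)$ by $dR=R\circ dW$, $R_0=I$. Then $R_sx$ has semigroup $P_s$, and $\mathbb E|R_sx-x|^2\le ns$. The basic covariation is

$$d\langle u\cdot Wz,\;u'\cdot Wz'\rangle=\bigl[(u\cdot u')(z\cdot z')-(u'\cdot z)(u\cdot z')\bigr]ds.\tag{2}$$

The last term would be absent for a matrix with independent entries. We first show that it cannot have the unfavourable sign for all pairs in a large family.

### 2.1. The exchange term

Call a pair of measurable functions $u,\chi:[0,\infty)\to\mathbb R^n$ an *$L$-path* if the following hold:

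- $\int|u|^2=1$ and $|\chi|\le2$;
- for each $l=1,\dots,L$, the function $\chi$ stays within $2/\sqrt L$ of a vector $\chi_l$ with $|\chi_l|\le2$ on the interval
$$E_l=\Bigl\{s:\frac{l-1}L\le\int_0^s|u|^2<\frac lL\Bigr\}.$$

For two $L$-paths, let $\Gamma(s)$ be the integral over $[0,s]$ of the $2\times2$ Gram matrix of $u,u'$. Fix $\eta\in(0,1]$. A symmetric $2\times2$ matrix $\Sigma$ is *admissible* if its diagonal entries are equal and $\Sigma\succeq\Gamma(\infty)+\eta I$. Put

$$\binom y{y'}=(\Sigma-\Gamma(s))^{-1}\binom\chi{\chi'},\qquad J=\int_0^\infty(u'\cdot y)(u\cdot y')\,ds.\tag{3}$$

**Lemma 1.** *For $\kappa>0$ there are $L$ and $r$, depending only on $\eta$ and $\kappa$, with the following property. Among any $r$ $L$-paths, with any admissible $\Sigma$ chosen for each pair, some pair has $J\ge-\kappa$.*

This lemma plays the role that the symmetry of overlap matrices plays in vector spin glasses [13].

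*Proof.* Implicit constants depend only on $\eta$. The integrand of $J_{ij}$ is $O(|u_i||u_j|)$. On $E_{il}\cap E_{jl}$, the matrix $\Gamma$ varies by at most $2/L$ and its diagonal entries differ by at most $1/L$. On that interval, therefore,
$$(\Sigma-\Gamma)^{-1}=\begin{pmatrix}\alpha_l&\gamma_l\\ \gamma_l&\alpha_l\end{pmatrix}+O(1/L),$$
where $\alpha_l,\gamma_l=O(1)$ are integer multiples of $1/L$. Set them to zero if the interval is empty.

Let $\omega=L^{-3}$. Colour each pair $i<j$ by the numbers $\alpha_l$, $\gamma_l$ and $\lfloor\chi_{il}\cdot\chi_{jl}/\omega\rfloor$ for all $l$, together with the set of $(l,l')$ such that
$$\int_{E_{il}\cap E_{jl'}}|u_i||u_j|\ge\omega .\tag{4}$$
The number of colours depends only on $L$ and $\eta$. By Ramsey's theorem we may pass to a monochromatic family indexed by $1,\dots,k$, with $k$ as large as we wish in terms of $L$.

Suppose that (4) holds for some $l\ne l'$. Put $f_i=|u_i|1_{E_{il}}$ and $g_i=|u_i|1_{E_{il'}}$. Then $\langle f_i,g_j\rangle\ge\omega$ for $i<j$. The intervals of each path are ordered in time, so $E_{il}\cap E_{jl'}$ and $E_{jl}\cap E_{il'}$ cannot both be nonempty. Hence $\langle f_i,g_j\rangle=0$ for $i>j$. Hilbert's inequality gives
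$$\omega\sum_{i<j}\frac1{j-i}\le\sum_{i\ne j}\frac{\langle f_i,g_j\rangle}{j-i}\le\pi k,$$
which is false for large $k$. So the intervals with $l\ne l'$ contribute $O(L^2\omega)=O(1/L)$ to $J_{ij}$.

Define $D_{il}:\mathbb R^n\to L^2$ by $D_{il}z=(u_i\cdot z)1_{E_{il}}$. We have shown that
$$J_{ij}=\sum_l\bigl\langle D_{jl}(\gamma_l\chi_{jl}+\alpha_l\chi_{il}),\;D_{il}(\gamma_l\chi_{il}+\alpha_l\chi_{jl})\bigr\rangle+O(L^{-1/2}).\tag{5}$$

Fix $l$ and let $\bar\chi$ be the mean of the $\chi_{il}$. Their Gram matrix differs from a matrix with constant entries by a matrix of norm at most $k\omega+9$. For $k\ge9/\omega$ it follows that
$$\frac1k\sum_j\bigl(z\cdot(\chi_{jl}-\bar\chi)\bigr)^2\le2\omega|z|^2\quad\text{for all }z,$$
and hence
$$\frac1k\sum_j\|D_{il}(\chi_{jl}-\bar\chi)\|^2\le\frac{2\omega}L .$$

Put $h_i=D_{il}(\gamma_l\chi_{il}+\alpha_l\bar\chi)$, so that $\|h_i\|^2=O(1/L)$. By Cauchy–Schwarz, the average over $i\neq j$ of the $l$th term of (5) equals the average of $\langle h_j,h_i\rangle$ up to $O(\sqrt\omega/L)$. The latter average is at least $-O(1/(kL))$, since $\|\sum_ih_i\|^2\ge0$. Summing over $l$, the average of $J_{ij}$ is at least $-O(L^{-1/2})$. Choose $L$ large. ∎

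### 2.2. Second moment calculation

**Lemma 2.** *Fix $\delta,\kappa\in(0,1)$ and let $n\ge n_0(\delta,\kappa)$. Let $S\subset\mathbb S$ be finite, and let $W$ be an antisymmetric Brownian motion in some filtration. For each $x\in S$ let $u^x_s\perp x$ be progressively measurable, with $\int_0^\infty|u^x|^2=1$ almost surely. Then*
$$\mathbb P\Bigl(\max_{x\in S}\int_0^\infty u^x\cdot dW\,x\ge\sqrt n\,(w(S)-\delta)\Bigr)\ge e^{-2\kappa n}.$$

*Proof.* Each $x$ generates a field $X^x$, and we count the points that nearly maximize their own field. Adjoin independent scalar Brownian motions $B^x$ and set
$$X^x_s=\int_0^s\bigl(dW^{\mathsf T}u^x+u^x\,dB^x\bigr).$$
The integral in the lemma is $x\cdot X^x_\infty$. Writing $u=u^x$ and $u'=u^{x'}$, formula (2) gives
$$d\langle z\cdot X^x,\;z'\cdot X^{x'}\rangle=\bigl[(u\cdot u')(z\cdot z')-1_{x\ne x'}(u'\cdot z)(u\cdot z')\bigr]ds.\tag{6}$$
In particular $X^x_s=Y^x(\int_0^s|u^x|^2)$, where $Y^x$ is a standard $n$-dimensional Brownian motion on $[0,1]$.

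Take $\eta=\delta^2/16$, and take $L,r$ from Lemma 1. For $\theta\in\mathbb R^n$ let $x(\theta)$ be the first maximizer of $x\cdot\theta$ in a fixed ordering of $S$. With $Y=Y^{x(\theta)}$, call $\theta$ *typical* if:

- $x(\theta)\cdot Y(1)\ge\sqrt n\,(w(S)-\delta)$;
- $|\theta-Y(\tau)|\le2\sqrt n$ for all $\tau\le1$;
- on each interval $[(l-1)/L,l/L]$, the path $Y$ stays within $2\sqrt{n/L}$ of its initial value.

For typical $\theta$, the functions $u^{x(\theta)}$ and $\chi=(\theta-X^{x(\theta)})/\sqrt n$ form an $L$-path. Let $\varphi_\eta$ be the $N(0,\eta I_n)$ density, and put
$$\mu(d\theta)=1\{\theta\text{ typical}\}\,\varphi_\eta\bigl(\theta-X_\infty^{x(\theta)}\bigr)\,d\theta,\qquad Z=\mu(\mathbb R^n).$$
It suffices to bound $\mathbb P(Z>0)$ from below.

The law of $Y^x$ does not depend on $x$. Hence $\mathbb EZ$ is the probability that the three conditions hold for a Brownian motion $Y$ with $\theta=Y(1+\eta)$. We have
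$$x(\theta)\cdot Y(1)\ge\max_{x\in S}x\cdot\theta-|\theta-Y(1)|,$$
so Gaussian concentration gives $\mathbb EZ\ge1/2$.

For a pair $\theta,\theta'$, write $x,x'$, $u,u'$ and $X,X'$ for the associated objects. Let $\varrho$ be the multiple of $\eta/n$ nearest to $\int u\cdot u'$, and put
$$\Sigma_\varrho=\begin{pmatrix}1&\varrho\\ \varrho&1\end{pmatrix}+\eta(1+1/n)I.$$
This matrix is admissible, and
$$\eta I\preceq\Sigma_\varrho-\Gamma(\infty)\preceq\eta(1+2/n)I.\tag{7}$$
Call the pair *good* if $x=x'$ or $J\ge-\kappa$. By Lemma 1, any $r$ independent samples from $\mu/Z$ contain a good pair. Therefore
$$Z^2\le r^2(\mu\otimes\mu)(\text{good}).\tag{8}$$

Now fix $\theta,\theta'$ and one of the at most $3n/\eta$ possible values of $\varrho$. Let $\Phi_s$ be the centred Gaussian density with covariance $(\Sigma_\varrho-\Gamma(s))\otimes I_n$, evaluated at $(\theta-X_s,\theta'-X'_s)$. Stop it if the least eigenvalue of this covariance reaches $\eta/2$.

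In Itô's formula, the first term of (6) cancels the change of covariance, by the heat equation. The remaining drift is $-\Phi_sb_s\,ds$, where
$$b_s=1_{x\ne x'}\bigl[n(u'\cdot y)(u\cdot y')-\gamma\,u\cdot u'\bigr].$$
Here $y,y'$ are given by (3), and $\gamma$ is the off-diagonal entry of $(\Sigma_\varrho-\Gamma(s))^{-1}$. Thus $\Phi_s\exp\int_0^sb$ is a nonnegative local martingale, and its limit has mean at most $\Phi_0$.

Consider the event that the pair is good and its rounded covariation is the fixed value $\varrho$. On this event no stopping occurs, and $\int b\ge-\kappa n-1/\eta$. By (7), we also have
$$\varphi_\eta(\theta-X_\infty)\,\varphi_\eta(\theta'-X'_\infty)\le e^2\Phi_\infty.$$
The expectation of this product over the event is therefore at most $e^{2+1/\eta+\kappa n}\Phi_0$.

For each fixed $\varrho$, the function $\Phi_0$ is a probability density in $(\theta,\theta')$. Integrating, summing over $\varrho$ and using (8), we get
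$$\mathbb EZ^2\le r^2(3n/\eta)\,e^{2+1/\eta+\kappa n}.$$
The bound $\mathbb P(Z>0)\ge(\mathbb EZ)^2/\mathbb EZ^2$ finishes the proof. ∎

### 2.3. Hitting estimate

The next proof uses a time change, as in Eldan's proof of Borell's theorem [14], and Föllmer's drift [15].

**Proposition 1.** *Fix $\delta\in(0,1)$. Let $S\subset\mathbb S$ be finite and let $b,s>0$, with $w(S)\ge b+\delta$. Suppose that the Borel sets $A_x$ satisfy $\mathbb P(R_sx\in A_x)\ge e^{-nb^2/2}$ for all $x\in S$. Then w.h.p. $R_sx\in A_x$ for some $x\in S$. The constants depend only on $\delta$.*

*Proof.* The process $p_t=P_{s-t}1_{A_x}(R_tx)$, $t<s$, is a positive martingale which converges to $1\{R_sx\in A_x\}$. It satisfies $dp=p\,g\cdot dW\,x$, where
$$g=R_t^{\mathsf T}\nabla\log P_{s-t}1_{A_x}(R_tx)\perp x.$$
Put $u^x=g/(b\sqrt n)$ until $\int|u^x|^2$ reaches $1$, and $u^x=0$ afterwards. If it has not reached $1$ by time $s$, continue with a fixed unit vector orthogonal to $x$ until it does. Let $M^x=\int u^x\cdot dW\,x$.

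If $R_sx\notin A_x$, then $\log p_t\to-\infty$, so $\int_0^s|g|^2=\infty$ almost surely. At the time when $u^x$ is switched off,
$$0\ge\log p=\log p_0+b\sqrt n\,M^x-nb^2/2 .$$
Thus $M^x\le b\sqrt n$ for every $x$ on the event $\mathcal E$ that all points fail.

Suppose that $\mathbb P(\mathcal E)>e^{-n\delta^2/16}$, and let $\mathbb Q=\mathbb P(\cdot\mid\mathcal E)$. By Girsanov's theorem, $W=\tilde W+\int H\,dt$ under $\mathbb Q$, where $\tilde W$ is an antisymmetric Brownian motion. The logarithm of the density process is
$$\int\langle H,d\tilde W\rangle+\frac12\int|H|^2\le\frac{n\delta^2}{16},\qquad|H|^2=\sum_{i<j}H_{ij}^2 .$$
If $\int|H|^2$ reaches $n\delta^2/4$, the stochastic integral at that time is at most $-n\delta^2/16$. This has $\mathbb Q$-probability at most $e^{-n\delta^2/128}$. Outside this event, Cauchy–Schwarz gives
$$\int u^x\cdot d\tilde W\,x\le M^x+\frac{\delta\sqrt n}2\le\sqrt n\,\bigl(w(S)-\delta/2\bigr)\quad\text{for all }x .$$
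This contradicts Lemma 2, applied under $\mathbb Q$ with $\delta/3$ and $\kappa=\delta^2/400$. ∎

## 3. Three steps to the threshold

In this section $T$ is finite. A set is *hit* if it meets $UT$.

### 3.1. Exchanging width for volume

Fix a unit vector $e$, called the *axis*. A *slice* is a set $\{x\in\mathbb S:x\cdot e=k\}$. For $x\ne\pm e$, let $\hat x$ be the normalized projection of $x$ onto $e^\perp$. Let $R^e_s$ be Brownian motion on the rotations that fix $e$. It preserves slices and acts on $\hat x$ by the heat semigroup of $S^{n-2}$.

**Lemma 3.** *Fix $\delta\in(0,1)$. Let $b\in(0,1)$ and $s>0$, and let $B,D$ be Borel sets with $\pm e\notin D$. Suppose that*
$$\mathbb P(R^e_sx\in B)\ge e^{-nb^2/2}\quad\text{for all }x\in D.$$
*Let $\Theta$ be a set of unit vectors in $e^\perp$ of relative measure at least $e^{-n\delta^2/20}$. If $D\cap\{\hat x\cdot\theta\ge b+\delta\}$ is hit w.h.p., uniformly in $\theta\in\Theta$, then $B$ is hit w.h.p.*

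*Proof.* Put $S=\{\hat x:x\in UT\cap D\}$. By Markov's inequality, w.h.p. we have $\max_{z\in S}z\cdot\theta\ge b+\delta$ for at least half of $\Theta$. Then (F2) gives $w(S)\ge b+\delta/2$, the width being taken in $e^\perp$.

Condition on $U$ and apply Proposition 1 in dimension $n-1$, with $b\sqrt{n/(n-1)}$ in place of $b$. For each point of $S$ choose one preimage $x$, and take as its target the part of $B$ in the slice through $x$. Thus $R^e_sUT$ meets $B$ w.h.p., and $R^e_sU$ is Haar distributed. ∎

### 3.2. Induction on the height

**Proposition 2.** *Fix $\varepsilon\in(0,1)$ and $a\ge1$. If $v(A)+w(T)^2\ge1+\varepsilon$, then the $\exp(-n^a)$-neighbourhood of $A$ is hit w.h.p.*

We repeatedly enlarge the target by the heat flow and then cut it by a random cap. Its volume stays almost constant while it is confined to smaller and smaller caps, so in the end it nearly fills one. One case of the argument is a density increment in the style of [16].

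*Proof.* Write $w=w(T)$ and
$$\ell(h)=-\tfrac12\log(1-h^2),\qquad\Lambda=\log(2/\varepsilon).$$
Choose $\vartheta\in(0,1)$ with $e^{-2\vartheta(\Lambda+2)}\ge1-\varepsilon/2$, and put $q=10^{-5}\vartheta^2$. Then choose $\beta>0$ sufficiently small in terms of these constants, and put $\lambda=e^{-n\beta^2/2}$.

Say that a Borel set $A$ has *level* $y\in[0,\Lambda+1]$ if it lies in a cap of height $h\ge0$ with $\ell(h)\ge y$, and
$$\sigma(A)\ge(1-w^2+\varepsilon)^{n/2}e^{-n\vartheta(y+1)} .$$
Such a set has $v(A)\ge1-w^2+\varepsilon/2$. By (F1), any cap of height $h\geq 0$ that contains a fraction $1/(n+1)$ of it satisfies
$$h^2\le w^2-\varepsilon/3 .\tag{9}$$
In particular no set has level $y\ge\Lambda$. The part of the original set in a suitable hemisphere has level $0$.

It therefore suffices to prove the following step for $\rho=\mathrm{const}\cdot\exp(-n^a)$, and to apply it $\lceil4\Lambda/\beta^2\rceil$ times.

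> If the $\rho/2$-neighbourhood of each set of level at least $y+\beta^2/4$ is hit w.h.p., then so is the $\rho$-neighbourhood of each set of level $y$.

Let $A$ have level $y<\Lambda$, and let $e_1$ be the centre of its cap. Some part
$$A_0=A\cap\{h\le x\cdot e_1\le h+1/n\}$$
has $\ell(h)\ge y$ and $\sigma(A_0)\ge\sigma(A)/(n+1)$. This $h$ satisfies (9).

Put $\rho'=\rho/(2n^2)$. Since $\sigma(A_0)\ge e^{-O(n)}$, two consecutive sets $B\subset B'$ among $A_0^{j\rho'}$, $1\le j\le n^2$, satisfy
$$\sigma(B')\le2\sigma(B),\qquad B^{\rho'}\subset B'\subset A^{\rho/2}.$$

Let $e_2$ be a unit vector at angle $1/n$ from $e_1$. For either axis, all heights in $B'$ are within $3/n$ of $h$. Call a slice *full* if $B'$ has relative measure at least $\lambda/2$ in it.

#### 3.2.1. Unsaturated case

Suppose that, for one of the two axes, at least a quarter of $B$ lies in slices that are not full. Call this axis $e$, and let $\Omega$ be the union of its slices that are not full. Put $F_s(x)=\mathbb P(R^e_sx\in B')$.

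At $s_0=\rho'^2/(2n)$ we have $F_{s_0}\ge1/2$ on $B$, by Markov's inequality. By (F3), $F_1\le\lambda$ on $\Omega$. Let $\psi$ be the convex function that vanishes on $[0,\lambda]$ and has $\psi''=\lambda^{-1}1_{[\lambda,2\lambda]}$. Then $\int_\Omega\psi(F_s)\,d\sigma$ is at least $\sigma(B)/16$ at $s=s_0$, and is zero at $s=1$.

Integration by parts in each slice, followed by (F3), gives
$$-\frac d{ds}\int_\Omega\psi(F_s)\,d\sigma=\frac12\int_\Omega\psi''(F_s)|\nabla_{\hat x}F_s|^2\,d\sigma\le\frac{4\lambda\log(1/\lambda)}s\,\sigma(F_s\ge\lambda).$$
Both $\log(1/\lambda)$ and $\log(1/s_0)$ are polynomially bounded in $n$. Hence for some $s$ the set $D=\{F_s\ge\lambda\}$ satisfies
$$\sigma(D)\ge\lambda^{-1}\sigma(B)\,e^{-o(n)}.\tag{10}$$
Its heights are again within $3/n$ of $h$.

We shall use the following observation. For fixed $b\in(0,1)$ and a unit vector $\theta\perp e$, the set $\{|x\cdot e-h|\le3/n,\ \hat x\cdot\theta\ge b\}$ lies in a cap of height $h'$ with
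$$\ell(h')=\ell(h)+\ell(b)-o(1).\tag{11}$$
To see this, take the inner product with $he+b\sqrt{1-h^2}\,\theta$.

*(a) $D$ is concentrated.* Suppose that for some unit $e'\perp e$ the set $E=\{\hat x\cdot e'>q\}$ satisfies $\sigma(D\cap E)\ge e^{-n\beta^2}\sigma(D)$.

Under $R^e_s$, the coordinate $z=\hat x\cdot e'$ has drift $-(n-2)z/2$ and quadratic variation at most $ds$. Started below $q/2$, it therefore exceeds $q$ at time $s$ with probability at most $e^{-(n-2)q^2/8}$. By the symmetry of the semigroup,
$$\lambda\sigma(D\cap E)\le\int_EF_s\,d\sigma\le\sigma(A_1)+e^{-(n-2)q^2/8}\sigma(B'),$$
where $A_1=B'\cap\{\hat x\cdot e'\ge q/2\}$.

For small $\beta$, (10) now gives
$$\sigma(A_1)\ge e^{-2n\beta^2}\sigma(A)\ge e^{-n\vartheta q^2/10}\sigma(A).$$
By (11), $A_1$ has level $y+q^2/10\ge y+\beta^2/4$. So $A_1^{\rho/2}\subset A^\rho$ is hit w.h.p.

*(b) $D$ is spread out.* Suppose that there is no such $e'$. Put
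$$\delta=\vartheta\beta/20,\qquad b=\beta+2\delta,\qquad D_\theta=D\cap\{\hat x\cdot\theta\ge b\}.$$
For a uniform unit vector $\theta\perp e$ we have $\mathbb E\sigma(D_\theta)=p\,\sigma(D)$, where $p=e^{-n\ell(b)+o(n)}$.

We bound the second moment by splitting the pairs $x,x'\in D$ into two classes. Pairs with $\hat x\cdot\hat x'>q$ form a fraction at most $e^{-n\beta^2}\le p$, and each lies in $D_\theta$ with probability at most $p$. Any other pair has $|\hat x+\hat x'|^2\le2(1+q)$. By (F1) it lies in $D_\theta$ with probability at most $e^{-(n-2)b^2/(1+q)}$. Since $2\ell(b)\le b^2+b^4$,
$$\frac{\mathbb E\,\sigma(D_\theta)^2}{(\mathbb E\,\sigma(D_\theta))^2}\le1+e^{nb^2(q+b^2)+o(n)}\le e^{3q\beta^2n}.$$

By the Paley–Zygmund inequality, $\sigma(D_\theta)\ge p\,\sigma(D)/2$ on a set $\Theta$ of measure at least $\frac14e^{-3q\beta^2n}\ge e^{-n\delta^2/20}$. For small $\beta$ we have $\ell(b)-\beta^2/2\le\vartheta\beta^2/5$. Hence (10) and (11) show that $D_\theta$ has level $y+\beta^2/4$ for every $\theta\in\Theta$.

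By the induction hypothesis $D_\theta^{\rho/2}$ is hit w.h.p., and it lies in $D^{\rho/2}\cap\{\hat x\cdot\theta\ge\beta+\delta\}$. Rotations are isometries, so $\mathbb P(R^e_sx\in A^\rho)\ge\lambda$ for all $x\in D^{\rho/2}$. Lemma 3, with $\beta$ in place of $b$, shows that $A^\rho$ is hit w.h.p.

#### 3.2.2. Saturated case

Otherwise at least half of $B$ lies in full slices for both axes. Let $H_i$ be the set of heights of the full slices for $e_i$. Then $\sigma(x\cdot e_2\in H_2)\le4\sigma(B)/\lambda$. Given a value of $x\cdot e_2$ in $H_2$, the density of $x\cdot e_1$ is $O(n^{3/2})$. Therefore
$$\frac{\sigma(B)}2\le\frac{4\sigma(B)}\lambda\,O(n^{3/2})\,|H_1|,$$
and the Lebesgue measure of $H_1$ is at least $\lambda/n^2$.

Apply Lemma 3 with axis $e_1$, time $s=1$, $b=2\beta$, $\delta=\beta$ and $D=\{x\cdot e_1\in H_1\}$. Its hypothesis holds for the target $B'$ by (F3), since $\lambda/4\ge\lambda^4$. It remains to show that, for each unit $\theta\perp e_1$, the set
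$$B_\theta=\{x\cdot e_1\in H_1,\ x\cdot\theta\ge3\beta\}$$
is hit w.h.p.

Choose a unit vector $\theta'$ orthogonal to $e_1$ and $\theta$. Put
$$z=he_1+3\beta\theta+\beta\theta',\qquad e=z/|z|.$$
Consider a slice $x\cdot e=k$ with $|k-|z||\le\zeta$, where $\zeta>0$ is a small constant. By (9), $1-k^2$ is bounded away from zero. The projection $\xi$ of a uniform point of this slice onto the plane $\mathrm{span}(e_1,\theta,\theta')\cap e^\perp$ has density
$$\frac{n-3}{2\pi(1-k^2)}\Bigl(1-\frac{|\xi|^2}{1-k^2}\Bigr)^{(n-5)/2}.$$

The map $\xi\mapsto(\xi\cdot e_1,\xi\cdot\theta)$ has singular values $1$ and $\beta/|z|\ge\beta$. So values of $(x\cdot e_1,x\cdot\theta)$ in $H_1\times[3\beta,3\beta+1/n]$ correspond to $|\xi|\le2\zeta/\beta$. If $\zeta$ is small in terms of $\beta$ and $\varepsilon$, the density there is at least $\lambda$. Thus $B_\theta$ has relative measure at least $\lambda^2/n^3\ge2\lambda^4$ in each of these slices.

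Apply Lemma 3 again, with axis $e$ and the same $s,b,\delta$. It now suffices to show that, for each unit $\theta''\perp e$, the set
$$\{|x\cdot e-|z||\le\zeta,\ x\cdot\theta''\ge3\beta\}\tag{12}$$
is hit w.h.p.

By (9), $|z+4\beta\theta''|^2=h^2+26\beta^2\le w^2$. So there is a unit vector $g$ with $wg\cdot e=|z|$ and $wg\cdot\theta''=4\beta$. Let $t\in T$ maximize $t\cdot U^{-1}g$, and put $x=Ut$. By (F2), $x\cdot g$ concentrates at $w$. Given $U^{-1}g$, the component of $x$ orthogonal to $g$ has a uniform direction. Hence $x\cdot e$ and $x\cdot\theta''$ concentrate at $|z|$ and $4\beta$, and $x$ lies in (12) w.h.p. This completes the induction. ∎

### 3.3. Arbitrary Borel sets

We now remove the neighbourhood in Proposition 2. The argument combines the decay of spherical averages with a choice among several scales, as in Bourgain's work [17].

*Proof of Theorem 1.* Put $d=\varepsilon/10$ and replace $T$ by a maximal $d$-separated subset. Then $|T|\le(3/d)^n$ and $v(A)+w^2\ge1+4\varepsilon/5$, where $w$ is the new width. Put
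$$f=1_A,\qquad Z_s(U)=\sum_{t\in T}P_sf(Ut).$$
We must show that $Z_0>0$ w.h.p. Let $s=\exp(-n^a)$, with $a\ge2$ fixed.

*Step 1: $Z_s\ge e^{dn}$ w.h.p.* Put $V=\sigma(A)$ and $V_1=(1-w^2+\varepsilon/2)^{n/2}$, so that $V/V_1\ge e^{\varepsilon n/8}$. A dyadic decomposition gives $p\ge V/2$ with $p\,\sigma(P_sf\ge p)\ge V/n^2$.

Using parallel hyperplanes, cut from $\{P_sf\ge p\}$ a number $k\ge V/(2pn^2V_1)$ of pieces of measure $V_1$. The slabs have width at least $V_1/\sqrt n>2s$. So each point lies in the $s$-neighbourhoods of at most two pieces. By (F3), $P_sf\ge p/2$ on these neighbourhoods. By Proposition 2 and Markov's inequality, at least $k/2$ of them are hit w.h.p. Then $Z_s\ge pk/8\ge e^{dn}$.

*Step 2: a weighted variance bound.* Let $U_s=UR_s$, a stationary reversible process, and let $s'=s^{n^2}$. We claim that
$$\mathbb E\,\frac{\bigl(Z_0(U)-Z_{s'}(U_{s'})\bigr)^2}{1+Z_s(U_s)}\le3.\tag{13}$$

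Put $\phi=1/(1+Z_s)$, and define $\psi_0(U)=\mathbb E_R\,\phi(UR_s)$ and $\psi(U)=\mathbb E_R\,\phi(UR_{s-s'})$. These functions are Lipschitz for the operator norm with constant $L=|T|/\sqrt s$, and $|\psi_0-\psi|\le Ln\sqrt{s'}$. By reversibility, $\mathbb E[Z_0(U)\mid U_{s'},U_s]=Z_{s'}(U_{s'})$. Hence the left side of (13) equals
$$\mathbb E[Z_0^2\psi_0]-\mathbb E[Z_{s'}^2\psi].$$

Expand both squares over pairs $t,t'$. Each $t$ has at most two partners with $t'=t$ or $|t+t'|<d/2$. These pairs contribute at most
$$2\,\mathbb E[Z_0\psi_0]=2\,\mathbb E[Z_s\phi]\le2.$$

For every other pair, $q=t\cdot t'$ satisfies $1-q^2\ge d^2/8$. We show that for any Borel $f'$ with $0\le f'\le1$,
$$\bigl|\mathbb E\bigl[(f-P_{s'}f)(Ut)\,f'(Ut')\,\psi(U)\bigr]\bigr|=O(Ls)+(6/s)^n\,O(L\sqrt{ns'}).\tag{14}$$
The right side is $o(|T|^{-2})$, and so is $Ln\sqrt{s'}$. Applying (14) twice to each pair therefore proves (13).

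Let $\mathcal A_q$ be the operator that averages a function over the points having inner product $q$ with a given point. By Laplace's formula, its eigenvalue in degree $j\ge1$ is $\mathbb E(q+i\sqrt{1-q^2}\,\omega_1)^j$, with $\omega$ uniform on $S^{n-2}$. The modulus is at most
$$\mathbb E\,\frac1{j(1-q^2)(1-\omega_1^2)}\le\frac{16}{jd^2}.$$
The eigenvalue of $I-P_{s'}$ in degree $j$ is at most $j\sqrt{ns'}$. Thus $\mathcal A_q(I-P_{s'})$ has norm $O(\sqrt{ns'})$ on $L^2$.

The function $\Psi(x,x')=\mathbb E[\psi(U)\mid Ut=x,\ Ut'=x']$ is $O(L)$-Lipschitz. Indeed, two pairs with inner product $q$ and at distance $r$ differ by a rotation within $O(r/d)$ of the identity. Extend $\Psi$ to an $O(L)$-Lipschitz function from $\mathbb S\times\mathbb S$ to $[0,1]$.

Partition $\mathbb S$ into at most $(6/s)^n$ cells of diameter at most $s$. In $\Psi$, replace $x'$ by a fixed point of its cell. This costs $O(Ls)$ and leaves one function $\Psi_c(x)$ for each cell $c$. The contribution of that cell is at most
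$$\|\mathcal A_q(I-P_{s'})(\Psi_cf)\|_2+\|P_{s'}(\Psi_cf)-\Psi_cP_{s'}f\|_\infty=O(L\sqrt{ns'}).$$
This proves (14).

*Step 3: conclusion.* Take $s_j=\exp(-n^{2j+2})$ and $Y_j=Z_{s_j}(U_{s_j})$. Fix $j_0$ with $(3/4)^{j_0}\log(3/d)<d$. By Steps 1 and 2 and Markov's inequality, w.h.p. all $j\le j_0$ satisfy
$$e^{dn}\le Y_j\le|T|,\qquad\bigl(Z_0(U)-Y_{j+1}\bigr)^2\le e^{dn/4}(1+Y_j).$$
If $Z_0(U)=0$, these bounds imply $Y_{j+1}\le Y_j^{3/4}$. Then $Y_{j_0}\le|T|^{(3/4)^{j_0}}<e^{dn}$, a contradiction. ∎

## 4. Entropy and two relevant lines

### 4.1. Hitting probability, entropy and intersections

Call a compact set $T'$ *wide* if $w(T')\ge m+\varepsilon/3$. We use two observations.

- If $v(A)\ge1-m^2$ and $T'$ is wide, then $UT'$ meets $A$ w.h.p., by Theorem 1.
- If $T'$ is random and independent of $U$, and $UT'$ meets $C_{m+\varepsilon/2}$ with probability $p$, then $T'$ is wide with probability at least $p-o(1)$, by (F2).

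*Proof of Theorem 2.* Let $p$ and $p'$ be the probabilities that $UT$ meets $C_{m+\varepsilon}$ and $C_{m+\varepsilon/2}$. We may assume $p>0$. If $p'>1/2$, then $T$ is wide and we are done.

Otherwise the second part of (F2) gives $p\le p'/4$. Let $T'$ be the union of $k=\lceil1/p'\rceil$ independent rotations of $T$. Then $UT'$ meets $C_{m+\varepsilon/2}$ with probability at least $1-1/e$. By the two observations it meets $A$ with probability at least $1/2$. The union bound gives
$$\mathbb P(UT\cap A\ne\emptyset)\ge\frac1{2k}\ge\frac{p'}4\ge p.\qquad∎$$

The cutoff $1-e^{-cn}$ cannot be removed. Two opposite caps of angular radius $\pi/4$ meet every cap of height at most $1/\sqrt2$. However, their random rotation misses the belt $\{|x_1|\le1/2\}$ with probability at least $e^{-O(n)}$.

*Proof of Theorem 3.* Let $T'$ be the set of points of a Poisson process of intensity $\nu/y$, independent of $U$. Then $UT'$ meets $C_{m+\varepsilon}$ with probability at least $(1-1/e)/2$. So $T'$ is wide with probability at least $0.3$.

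For any $U$ with $\nu(U^{-1}A)<y/4$, the conditional probability that $UT'$ meets $A$ is less than $1/4$. Hence
$$0.05\;\mathbb P\bigl(\nu(U^{-1}A)<y/4\bigr)\le\mathbb P(T'\text{ is wide and }UT'\cap A=\emptyset)\le e^{-cn}.\qquad∎$$

*Proof of Theorem 4.* By induction it suffices to treat two sets. Write $v(A_i)=1-m_i^2$. We may assume $m_1^2+m_2^2\le1-\varepsilon$, since otherwise the claim is trivial. Let $C^{(i)}$ be a cap of height $m_i+\varepsilon/20$.

In random relative position, the axes of these caps are orthogonal up to $o(1)$ with probability tending to one. Two orthogonal coordinates on $\mathbb S$ have density $\frac{n-2}{2\pi}(1-x_1^2-x_2^2)^{(n-4)/2}$. So, with probability tending to one, the caps intersect in measure at least
$$y=(1-m_1^2-m_2^2-\varepsilon/2)^{n/2}.$$

Theorem 3, with $\nu=\sigma|_{C^{(1)}}$ and target $A_2$, gives $\sigma(C^{(1)}\cap UA_2)\ge y/4$ w.h.p. A second application, with $\nu=\sigma|_{A_2}$ and target $A_1$, gives $\sigma(A_1\cap UA_2)\ge y/16$ w.h.p. ∎

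### 4.2. Zero entropy line and cap line

Return to the constraints (1), and fix $|M|<\sqrt N$. The real vectors with $|s|^2=N$ and profit $M$ form a sphere in an affine space of dimension $n=N-1$. Identify it with $\mathbb S$. Let $V$ be the fraction of it that satisfies (1), and put $G=n^{-1}\log V$.

Let $T$ be any nonempty family of integer packings of profit $M$, fixed before the loads are drawn. It may be defined by arbitrary side constraints. Put $w=w(T)$.

**Corollary.** *For any number $K$ of constraints, both of the following implications hold w.h.p.*

1. *If $G\le-n^{-1}\log|T|-\varepsilon$, then no packing in $T$ satisfies (1).*
2. *If $G\ge\frac12\log(1-w^2+\varepsilon)$, then some packing in $T$ satisfies (1).*

*Proof.* Rotate all the load vectors by one independent Haar rotation that fixes $(1,\dots,1)$. This preserves their joint law and the value of $V$. Given the original loads, it puts the solution space in uniformly random position. The conditional mean number of solutions in $T$ is $|T|V$, so Markov's inequality gives the first implication. Theorem 1 gives the second. ∎

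Suppose that there are no side constraints and that $M$ is bounded. A linear function is then maximized by taking the items with its $(1/2+o(1))N$ largest coefficients, so $w\to\sqrt{2/\pi}$. The two lines become
$$G=-\log2\approx-0.693,\qquad G=\tfrac12\log(1-2/\pi)\approx-0.506 .$$
The first is the zero entropy line of [1]. The second is its rigorous counterpart on the side of existence. Theorem 3, with counting measure on $T$, also bounds the number of integer solutions from below.

Neither line can be improved for all rotation invariant ensembles. A randomly oriented cap attains the second. For the first, partition $\mathbb S$ into very small cells, keep each independently with probability $p$, and rotate the result at random. Its volume is close to $p$, and the number of solutions is binomial with parameters $|T|$ and $p$. So the zero entropy criterion locates the threshold in $v$ for every such ensemble precisely when $|T|^{-2/n}=1-w(T)^2+o(1)$.

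## 5. Summary and Discussion

We have shown that the volume which guarantees a solution in a given configuration space depends, at exponential order, only on the mean width of that space. The least favourable solution space is a cap, that is, a single linear constraint. Caps are also asymptotically extremal for the probability of a solution below the threshold, for the typical number of solutions, and for the volume of an intersection of a fixed number of arbitrary sets. In particular, $1-e^{2G}$ is asymptotically subadditive when two independent rotation invariant families of constraints are combined.

These statements involve the actual volume of each sample. They therefore hold whether or not the solution space is connected, and whether or not replica symmetry is broken.

The results have limits. The gap $\varepsilon$ is fixed as $n\to\infty$, the constants obtained from Ramsey's theorem are poor, and the proof gives no efficient algorithm. We have not located the exact optimum of problem (1) between the two lines. By the examples of section 4.2, this needs information about the model beyond its volume and its rotation invariance, as in the work on the Ising perceptron [18, 19].
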